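# How Much Overlap Does Block Inversion of a Covariance Matrix Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping block methods can invert a badly conditioned covariance matrix accurately in a single iteration. We determine when this is guaranteed in exact arithmetic. Given a continuous stationary kernel $\Phi$ on $\mathbb R^d$, consider all positive definite matrices $(\Phi(x_i-x_j)b_{ij})$, with arbitrary sites $x_i$ and an arbitrary positive semidefinite factor $(b_{ij})$. The worst relative error after one two-block iteration, started from zero, vanishes as the overlap width $\delta$ grows if and only if the log spectral density of $\Phi$ is uniformly continuous, with modulus $\omega$ satisfying $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For the Matérn kernel with smoothness $\nu$ and unit decay length, this error is $\exp(-(2t_*+o(1))\delta)$, where $t_*=\sin(\pi/\max\{2,2\nu+d\})$. The Gaussian kernel fails the criterion. For sites of linear density at most $\Lambda$, however clustered, the worst-case overlap it needs for a small error $\varepsilon$ is of exact order $\Lambda\log(\Lambda/\varepsilon)$. For both kernels, in fixed dimension and at bounded density, the whole inverse can be approximated to relative accuracy at nearly linear arithmetic cost, whatever the condition number.

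## 1. Introduction

The inverse $H=A^{-1}$ of a covariance matrix $A\in\mathbb R^{p\times p}$ enters prediction, likelihood evaluation and cross-validation for Gaussian processes. A dense factorisation costs $\mathcal O(p^3)$ operations, so it is natural to try to assemble $H$ from the inverses of principal sub-matrices.

The iterative block matrix inversion (IBMI) algorithm of Paterson, Pestana and Dolean [20] does this by repeated use of the block inversion formula. They prove convergence for two disjoint blocks. In one of their experiments, a 5% overlap reduces the iteration count from 476 to one. In others the method stalls, which they associate with the condition number $\kappa$. Overlap plays a similar part in domain decomposition for radial basis functions [4, 27]. These observations raise three questions: for which kernels is overlap enough, how much is needed, and does $\kappa$ matter?

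General estimates for inverses do not settle these questions. The bound of Demko, Moss and Smith [8] gives a decay length proportional to $\sqrt\kappa$, and decay results for dense matrices [15] also depend on $\|A^{-1}\|$. For a continuous kernel, two nearby sites make these quantities arbitrarily large.

Stronger results use the structure of the kernel. Exponential localisation is known for polyharmonic kernels [13] and for Green's functions of elliptic operators of integer order [21, 22], at quasi-uniform sites. Hierarchical approximation of the inverse is known when the separation distance is polynomially bounded below [2].

Prediction theory offers a third point of view. Helson and Sarason [16] characterised the stationary sequences whose past and distant future are asymptotically uncorrelated, and Stein [23] studied the screening effect for lattice observations. Block inversion requires something stronger: correlations must remain small after conditioning on an *arbitrary* set of sites. For spin systems, such a property is called strong spatial mixing (cf. [24]).

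### 1.1. Main Contributions

Let $\Phi:\mathbb R^d\to\mathbb R$ be a continuous stationary covariance kernel with $\Phi(0)=1$. We write $\mathcal C_\Phi$ for the class of positive definite matrices

$$A=\mathcal K\circ B,\qquad \mathcal K=(\Phi(x_i-x_j))_{i,j=1}^p,\qquad B\succeq0,$$

where $\circ$ is the entrywise product, and $p$, the sites and the real matrix $B$ are arbitrary. The class contains plain kernel matrices, kernel matrices with added diagonal noise, and products of $\Phi$ with any other covariance, stationary or not.

- **A necessary and sufficient condition.** Either every positive overlap gives two-block IBMI a uniform convergence rate on $\mathcal C_\Phi$, or no overlap does. Theorem 3.2 decides between these cases from the spectral density, and also decides when one iteration suffices. Under a regularity assumption, the same alternative holds for plain kernel matrices (Corollary 3.4).
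- **Sharp rates.** Theorem 4.2 gives the exact worst-case exponent on $\mathcal C_\Phi$ for every Matérn kernel. Theorem 4.5 gives the order of the overlap needed by the Gaussian (RBF) kernel in terms of the density of the sites. Neither result assumes that the sites are separated.
- **Many blocks and the whole inverse.** The upper bounds extend to $K$ blocks of bounded multiplicity, at the price of a factor $K$ in the error (Theorem 2.3). For these two kernels at bounded density, a sparse approximate inverse costs $\mathcal O(p\log^{3d}(2p/\varepsilon))$ operations (Theorem 5.1).

Section 2 relates IBMI to conditional correlations. Section 3 proves the criterion, and Section 4 the rates. Section 5 treats the cost, and Section 6 discusses the scope of the results.

## 2. Block Inversion and Conditional Correlation

### 2.1. The IBMI Algorithm

Write $\|u\|_H^2=u^*Hu$. For an index set $D$, let $V_D$ be the space of vectors supported in $D$, and let $Q_D$ be the $H$-orthogonal projection onto $V_D$. An IBMI step with the set $\mathcal I$ replaces the current approximation $\tilde H$ by

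$$\begin{bmatrix}A_{\mathcal I}^{-1}&0\\0&0\end{bmatrix}+Q^\top\tilde HQ,\qquad Q=\begin{bmatrix}0&0\\-A_{\mathcal I^c,\mathcal I}A_{\mathcal I}^{-1}&\mathbf I\end{bmatrix}.$$

One iteration applies this step in turn to sets $\mathcal I_1,\dots,\mathcal I_K$ that cover all indices. The step is also the covariance recursion of a Gibbs sampler [1] and a block quasi-Newton update [14]. The projection argument below is standard in those settings.

The matrix $Q$ fixes $V_{\mathcal I^c}$ and annihilates $AV_{\mathcal I}$, so $Q=Q_{\mathcal I^c}$. Since $H$ is a fixed point, one iteration maps $\tilde H-H$ to $W^\top(\tilde H-H)W$, where $W=Q_{\mathcal I_1^c}\cdots Q_{\mathcal I_K^c}$. We start from $\tilde H^{(0)}=0$, so that

$$\mathrm{Error}_r:=\|A^{1/2}\tilde H^{(r)}A^{1/2}-\mathbf I\|_2=\|W^r\|_H^2. \tag{2.1}$$

For another symmetric initial guess, all upper bounds are multiplied by $\mathrm{Error}_0$.

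### 2.2. The Two-Block, Overlapping Case

For disjoint index sets $L,R,O$, let $S$ be the Schur complement of $A_O$ in $A_{L\cup R\cup O}$, and define

$$\rho_A(L,R\mid O)=\|S_L^{-1/2}S_{L,R}S_R^{-1/2}\|_2 .$$

This is the largest correlation between linear combinations of the variables in $L$ and in $R$, given those in $O$. We set it to zero if $L$ or $R$ is empty. Let $J=\operatorname{diag}(\mathbf I_L,-\mathbf I_R)$. Comparing $\|u-v\|_S$ with $\|u+v\|_S$ for $u\in V_L$ and $v\in V_R$ gives, for $0\le\rho<1$,

$$\rho_A(L,R\mid O)\le\rho\iff JSJ\preceq\frac{1+\rho}{1-\rho}\,S. \tag{2.2}$$

**Lemma 2.1.** *If $O'$ is the complement of $L\cup R\cup O$, then $\rho_A(L,R\mid O)=\rho_H(L,R\mid O')$.*

*Proof.* By block inversion, $S^{-1}$ is the Schur complement of $H_{O'}$ in $H_{L\cup R\cup O'}$. Inverting the matrix inequality in (2.2) and conjugating by $J$ shows that it holds for $S$ exactly when it holds for $S^{-1}$. ∎

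**Corollary 2.2.** *For two blocks, $\mathrm{Error}_r=\rho^{4r-2}$, where $\rho=\rho_A(\mathcal I_1\setminus\mathcal I_2,\ \mathcal I_2\setminus\mathcal I_1\mid\mathcal I_1\cap\mathcal I_2)$.*

*Proof.* By Lemma 2.1, $\|W\|_H=\rho_H(\mathcal I_1^c,\mathcal I_2^c\mid\emptyset)=\rho$. With adjoints taken in the $H$-inner product, $W^r(W^r)^*=(WW^*)^{2r-1}$. Now use (2.1). ∎

Let $\rho_A(\delta)$ be the maximum of $\rho_A(L,R\mid O)$ over all disjoint triples for which the sites of $L$ and $R$ are at least $\delta$ apart. Put

$$\rho_\Phi(\delta)=\sup_{A\in\mathcal C_\Phi}\rho_A(\delta).$$

The class $\mathcal C_\Phi$ is closed under taking principal sub-matrices. Hence $\rho_\Phi(\delta)^2$ is exactly the worst error after one two-block iteration with an overlap of width $\delta$.

### 2.3. The Multi-Block, Overlapping Case

We call $\mathcal I_1,\dots,\mathcal I_K$ a *$(\delta,N)$-cover* if, for each site, the sites at distance less than $\delta$ from it lie in a single block and meet at most $N$ blocks. The next proof resembles the sweeping arguments used for spin systems [24].

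**Theorem 2.3.** *For a $(\delta,N)$-cover, taken in any order, $\mathrm{Error}_r\le\big(K\rho_A(\delta/N)^2\big)^r$.*

*Proof.* Let $D_0$ contain all indices. Given $D_{k-1}$, put $L_k=D_{k-1}\cap\mathcal I_k$. Let $D_k$ consist of the indices outside $\mathcal I_k$ that belong to $D_{k-1}$ or lie at distance less than $\delta/N$ from $L_k$.

We claim that $D_K$ is empty. Otherwise there are $y_k\in D_k$, $0\le k\le K$, such that at each step either $y_k=y_{k-1}$, or $y_{k-1}\in\mathcal I_k$ and the site moves by less than $\delta/N$. The first $N$ moves stay in the open ball of radius $\delta$ about $y_0$. A further move would make this ball meet $N+1$ blocks. Thus every $y_k$ lies in the ball. But the ball lies in some $\mathcal I_k$, and $y_k\notin\mathcal I_k$, a contradiction.

Given $u_0$, put $u_k=Q_{D_k}u_{k-1}$ and $w_k=u_{k-1}-u_k$. Then $u_K=0$ and $\sum_k\|w_k\|_H^2=\|u_0\|_H^2$. Let $R_k=\mathcal I_k^c\setminus D_k$. The vectors $w_k\in V_{L_k\cup D_k}$ and $Q_{\mathcal I_k^c}w_k\in V_{R_k\cup D_k}$ are both $H$-orthogonal to $V_{D_k}$. Their inner product is $\|Q_{\mathcal I_k^c}w_k\|_H^2$, so Lemma 2.1 gives

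$$\|Q_{\mathcal I_k^c}w_k\|_H\le\rho_H(L_k,R_k\mid D_k)\|w_k\|_H\le\rho_A(\delta/N)\|w_k\|_H.$$

Since $Q_{\mathcal I_k^c}u_{k-1}=u_k+Q_{\mathcal I_k^c}w_k$, telescoping yields

$$\|Q_{\mathcal I_K^c}\cdots Q_{\mathcal I_1^c}u_0\|_H\le\rho_A(\delta/N)\sum_k\|w_k\|_H\le\sqrt K\rho_A(\delta/N)\|u_0\|_H .$$

This product is the adjoint of $W$, and (2.1) completes the proof. ∎

## 3. Convergence Independent of the Condition Number

### 3.1. Cut-off Functions

Stable partitions of unity are the usual sufficient condition in domain decomposition [25]. For a bound that is uniform in $B$, they are also necessary, with no loss in the constant. The proof is a separation argument of the kind used in Pick interpolation [5, 7].

**Lemma 3.1.** *Let $\mathcal K\succeq0$ have a positive diagonal, and let $L,R,O$ partition its indices. Let $0\le\rho<1$ and $M^2=(1+\rho)/(1-\rho)$. The following are equivalent.*

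1. *Every positive definite $A=\mathcal K\circ B$ with $B\succeq0$ has $\rho_A(L,R\mid O)\le\rho$.*
2. *Some real diagonal matrix $G$, equal to $1$ on $L$ and $-1$ on $R$, satisfies $G\mathcal KG\preceq M^2\mathcal K$.*

*Proof.* Recall that $v^\top Sv$ is the minimum of $u^\top Au$ over all extensions $u$ of $v$. If (2) holds, then $GAG\preceq M^2A$ by the Schur product theorem. Since $Gu$ extends $Jv$, we obtain $JSJ\preceq M^2S$, which is (1).

Conversely, consider the set of matrices $G\mathcal KG+P$, where $P\succeq0$ and $G$ is diagonal with the prescribed values on $L\cup R$. It is convex because $\mathcal K\succeq0$. It is closed because its diagonal entries bound $G$. If it does not contain $M^2\mathcal K$, separation gives $B\succeq0$ with

$$\inf_G\operatorname{tr}(BG\mathcal KG)>M^2\operatorname{tr}(B\mathcal K).$$

Adding a small multiple of $\mathbf I$ to $B$ preserves this inequality and makes $A=\mathcal K\circ B$ positive definite. The left side is $(J\mathbf 1)^\top S(J\mathbf 1)$. The right side is $M^2\mathbf 1^\top A\mathbf 1\ge M^2\mathbf 1^\top S\mathbf 1$. By (2.2), statement (1) fails. ∎

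### 3.2. The Spectral Criterion

Write $\Phi(x)=\int e^{\mathrm i\xi\cdot x}F(d\xi)$. If $F$ has a density $f$ that is positive almost everywhere, put

$$\omega(t)=\sup_{|\eta|\le t}\|\log f(\cdot+\eta)-\log f\|_{L^\infty}.$$

Otherwise put $\omega\equiv\infty$. Our criterion is

$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty, \tag{3.1}$$

which is known in harmonic analysis as the Beurling–Domar condition [9].

As in [15], we use modulated matrices. For $\zeta\in\mathbb C^d$, let $U(\zeta)=\operatorname{diag}(e^{\mathrm i\zeta\cdot x_j})$ and $A(\zeta)=U(-\zeta)AU(\zeta)$. Then $H(\zeta)=A(\zeta)^{-1}$ and $(\mathcal K\circ B)(\zeta)=\mathcal K(\zeta)\circ B$. Fourier transforms are taken with $e^{\mathrm i\xi\cdot x}$, and for a vector $v$ we write $\hat v(\xi)=\sum_jv_je^{\mathrm i\xi\cdot x_j}$. For real $\eta$,

$$v^*\mathcal K(\eta)v=\int|\hat v(\xi)|^2f(\xi-\eta)\,d\xi. \tag{3.2}$$

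**Theorem 3.2.** *Let $\Phi$ be a continuous stationary covariance kernel on $\mathbb R^d$ with $\Phi(0)=1$.*

1. *If (3.1) holds, then $\rho_\Phi(\delta)<1$ for every $\delta>0$. Otherwise $\rho_\Phi(\delta)=1$ for every $\delta>0$.*
2. *We have $\rho_\Phi(\delta)\to0$ as $\delta\to\infty$ if and only if (3.1) holds and $\omega(t)\to0$ as $t\to0$.*

*Proof.* **Sufficiency.** Assume (3.1). Put $w(t)=\omega(\sqrt d\,t)+\sqrt t$ and $t_j=\inf\{t:w(t)\ge j\}$. Then $\sum_{j\ge j_0}1/t_j\to0$ as $j_0\to\infty$. Following a classical construction [18], let $\psi$ be the convolution of the uniform probability densities on the cubes $[-e/t_j,e/t_j]^d$, $j\ge j_0$. For large $j_0$ it is supported in $\{|x|<\delta/2\}$. Each factor with $j\le w(|\eta|_\infty)$ contributes at most $1/e$ to $|\hat\psi(\eta)|$, so $|\hat\psi(\eta)|\le Ce^{-w(|\eta|_\infty)}$. Hence the probability density $\chi$ proportional to $|\hat\psi|^2$ has

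$$\beta:=\int e^{\omega(|\eta|)}\chi(\eta)\,d\eta<\infty .$$

Let $A\in\mathcal C_\Phi$. By (3.2) and the Schur product theorem,

$$e^{-\omega(|\eta|)}A\preceq A(\eta)\preceq e^{\omega(|\eta|)}A .$$

Inverting gives the same bounds for $H$. With $\Psi_z=\operatorname{diag}(\psi(x_j-z))$, define the tapered matrix (cf. [12])

$$\bar A=\int A(\eta)\chi(\eta)\,d\eta=\|\psi\|_2^{-2}\int\Psi_zA\Psi_z\,dz, \tag{3.3}$$

and define $\bar H$ likewise. Using Jensen's inequality for the lower bounds,

$$\beta^{-1}A\preceq\bar A\preceq\beta A,\qquad\beta^{-1}H\preceq\bar H\preceq\beta H. \tag{3.4}$$

Let $L$ and $R$ be at least $\delta$ apart. After passing to a principal sub-matrix, we may assume that $L,R,O$ exhaust the indices. Since $\bar H_{L,R}=0$, (3.4) gives $JH_{L\cup R}J\preceq\beta^2H_{L\cup R}$. By (2.2) and Lemma 2.1,

$$\rho_\Phi(\delta)\le\frac{\beta^2-1}{\beta^2+1}<1 .$$

If also $\omega(0+)=0$, dilate the function $\psi$ constructed for $\delta=1$. The resulting constant $\int e^{\omega(|\eta|/\delta)}\chi(\eta)d\eta$ tends to $1$ by dominated convergence, so $\rho_\Phi(\delta)\to0$.

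**Necessity, step 1: cut-offs on $\mathbb R^d$.** Suppose that $\rho=\rho_\Phi(\delta)<1$, and let $M^2=(1+\rho)/(1-\rho)$. Fix a unit vector $\mathbf e$ and sets $E_+,E_-\subset\mathbb R$ at least $\delta$ apart. Consider the functions $g:\mathbb R^d\to[-M,M]$ that equal $\pm1$ where $\mathbf e\cdot x\in E_\pm$, and for which

$$(M^2-g(x)g(y))\,\Phi(x-y)\quad\text{is positive semidefinite.} \tag{3.5}$$

They form a convex set that is compact under pointwise convergence. It is nonempty by Lemma 3.1 and the finite intersection property. By the Markov–Kakutani theorem, it has an element that is invariant under all translations preserving the two sets. Thus we may take $g$ to depend only on $\mathbf e\cdot x$, and to share any common period of $E_\pm$.

Such a $g$ is continuous. Indeed, by (3.5), the map $\Phi(\cdot-x)\mapsto g(x)\Phi(\cdot-x)$ extends to an operator $T$ of norm at most $M$ on the reproducing kernel space, and $g(x)=\langle T\Phi(\cdot-x),\Phi(\cdot-x)\rangle$.

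**Step 2: $\omega$ is finite.** For small $\eta\ne0$, step 1 gives a $2\pi$-periodic function $g_\eta$ such that $g_\eta(\eta\cdot x)$ satisfies (3.5), and $g_\eta(u)=\operatorname{sgn}\cos u$ except within $\delta|\eta|/2$ of the zeros of the cosine. Let $a_n$ be its Fourier coefficients. Averaging (3.5) over translations and applying Bochner's theorem gives

$$\sum_n|a_n|^2F(\cdot-n\eta)\le M^2F. \tag{3.6}$$

As $\delta|\eta|\to0$ with $M$ bounded, $|a_n|^2\to\mu_n$, where $\mu_n=4/(\pi n)^2$ for odd $n$ and $\mu_n=0$ for even $n$. Since $\mu_{\pm1}>1/3$, all small $\eta$ satisfy

$$(3M^2)^{-1}F\le F(\cdot-\eta)\le3M^2F .$$

Iterating, and averaging over $\eta$ in a ball, shows that $F$ is comparable to its convolution with the indicator of any ball centred at the origin. Hence $F$ has a positive density, and $\omega(t)$ is finite for every $t$.

**Step 3: the integral converges.** Apply step 1 with $\mathbf e=\mathbf e_1$, $E_+=\{0\}$ and $E_-=\{|u|\ge\delta\}$. The function $\theta=(1+g)/2$ depends only on $x_1$, has compact support in that variable, and has $\theta(0)=1$. By (3.5), every Schwartz function $b$ satisfies

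$$\int|\widehat{\theta b}|^2f\le M^2\int|\hat b|^2f .$$

Take $b(x)=e^{-\mathrm i\xi_0\cdot x}\prod_jb_0(x_j)$, where $b_0(0)\neq0$ and $\hat b_0$ is supported in $[-1,1]$. Let $\Gamma$ be the one-dimensional transform of $\theta b_0$. Since $\omega(\sqrt d)$ is finite, for almost every $\xi_0$ and all integers $n\ge1$,

$$f(\xi_0+n\mathbf e_1)\int_n^{n+1}|\Gamma|^2\le Cf(\xi_0).$$

Put $\omega_j(n)=\|\log f(\cdot+n\mathbf e_j)-\log f\|_\infty$. As $f$ is even, this is the essential supremum of the difference without absolute values. Jensen's inequality therefore gives

$$\omega_1(n)\le\log C-2\int_n^{n+1}\log|\Gamma| .$$

The transform of a nonzero, compactly supported, continuous function satisfies $\int|\log|\Gamma(t)||(1+t^2)^{-1}dt<\infty$ [18]. Hence $\sum_n\omega_1(n)/n^2<\infty$, and likewise for each coordinate.

For integers $0\le u\le n$, average the inequality $\omega_j(u)\le\omega_j(u+l)+\omega_j(l)$ over $n<l\le2n$. This yields

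$$\omega(n)\le\omega(\sqrt d)+\frac2n\sum_{j=1}^d\sum_{l=n}^{3n}\omega_j(l).$$

Dividing by $n^2$ and summing proves (3.1).

**Step 4: uniform continuity.** Suppose that $\rho_\Phi(\delta)\to0$ but $\omega(0+)>\epsilon>0$. Choose $\eta_j\to0$ such that $f(\xi+\eta_j)\ge e^\epsilon f(\xi)$ on a set of positive measure. Apply (3.6) with $\delta_j=|\eta_j|^{-1/2}$, so that $M_j\to1$. Pick $\xi_j$ in that set so that the progression $\xi_j+\eta_j\mathbb Z$ avoids all exceptional null sets.

Since $\omega$ is finite, a subsequence of the functions $n\mapsto f(\xi_j+n\eta_j)/f(\xi_j)$ converges pointwise to a positive function $v$ on $\mathbb Z$. It has $v(0)=1$ and $v(1)\ge e^\epsilon$. By Fatou's lemma, $\sum_n\mu_nv(l-n)\le v(l)$ for every $l$.

The random walk with step distribution $\mu$ is irreducible, and its characteristic function is $1-2|u|/\pi$ on $[-\pi,\pi]$. It is recurrent by the Chung–Fuchs criterion, because $\int du/|u|$ diverges at zero. Its positive superharmonic functions are therefore constant, which contradicts $v(1)>v(0)$. ∎

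**Remark 3.3.** Both conditions hold if $f$ is positive and continuous and $|\xi|^af(\xi)$ has a positive limit at infinity for some $a$. This covers the exponential and Matérn kernels. Condition (3.1) fails if $f$ decays exponentially, as it does for the RBF and inverse quadratic kernels.

For regular densities, the factor $B$ is not needed to produce a failure.

**Corollary 3.4.** *Suppose that $f(\xi)$ lies between two positive multiples of $e^{-w(|\xi|)}$, where $w$ is continuous, nondecreasing, and either concave or convex, with $w(0)=0$. Then Theorem 3.2(1) remains true when the supremum is restricted to plain kernel matrices $A=\mathcal K$.*

*Proof.* If $\int_1^\infty w(t)t^{-2}dt<\infty$, then $w$ is concave, since a nonconstant convex $w$ grows at least linearly. Hence $\omega\le w+C$, and (3.1) holds.

Otherwise $\int\log f(t,\xi')(1+t^2)^{-1}dt=-\infty$ for almost every $\xi'\in\mathbb R^{d-1}$. By Krein's theorem [11], the functions $e^{\mathrm itx_1}$, $x_1\le0$, then span a dense subspace of $L^2(f(t,\xi')dt)$. Fourier uniqueness in $\xi'$ shows that the functions $e^{\mathrm i\xi\cdot x}$ with $x_1\le0$ span a dense subspace of $L^2(f)$. So the variable at $\delta\mathbf e_1$ has correlation arbitrarily close to one with finite combinations of variables in that half-space. The restricted supremum is one, and (3.1) fails by Theorem 3.2. ∎

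The criterion also removes the need for a coarse space in additive Schwarz preconditioning.

**Corollary 3.5.** *Assume (3.1). For $A\in\mathcal C_\Phi$ and a $(\delta,N)$-cover, let $\mathcal M$ be the sum of the matrices $A_{\mathcal I_k}^{-1}$, padded with zeros. Then $\lambda_{\max}(\mathcal MA)/\lambda_{\min}(\mathcal MA)\le CN$, where $C$ depends only on $\Phi$ and $\delta$.*

*Proof.* Recall that $v^\top\mathcal M^{-1}v$ is the minimum of $\sum\|v_k\|_A^2$ over all splittings $v=\sum v_k$ with $v_k\in V_{\mathcal I_k}$ [25]. The support of each $\Psi_z$ meets at most $N$ blocks. Hence (3.3) and (3.4) give $\|v\|_A^2\le\beta^2N\sum\|v_k\|_A^2$ for every splitting.

For the reverse bound, let $Z_k$ be the set of $z$ for which $\mathcal I_k$ is the first block containing the support of $\Psi_z$. Put $v_k=\int_{Z_k}\Psi_zv\,dz$. The vectors $\Psi_zv$ and $\Psi_{z'}v$ are $\bar A$-orthogonal when $|z-z'|\ge2\delta$. Therefore

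$$\sum_k\|v_k\|_A^2\le\beta^2(4\delta)^d\int\|\Psi_zv\|_A^2\,dz\le\beta^3(4\delta)^d\|\psi\|_2^2\|v\|_A^2 .\qquad∎$$

## 4. Convergence Rates

### 4.1. A Relative Decay Estimate

We combine the exponential weights of Combes and Thomas [6] with a cut-off. All hypotheses are relative to $A$, so no eigenvalue of $A$ appears.

**Lemma 4.1.** *Let $A$ be positive definite, let $\lambda,t>0$, and let $n\ge1$ be an integer. Suppose that, for all real $\eta$ and all real $\tau$ with $|\tau|=t$,*

$$A(\eta)\preceq C_0(1+|\eta|/\lambda)^nA,\qquad A\circ\big(\cosh\tau\cdot(x_i-x_j)\big)\succeq c_0A, \tag{4.1}$$

*where $c_0>0$. Then, with $r=C_d\,n\log(2n)/\lambda$,*

$$\rho_A(\delta)\le C_d\frac{C_0}{c_0}\lambda^de^{tr}\int_{|y|\ge\delta-r}e^{-t|y|}\,dy .$$

*Proof.* The hypotheses pass to principal sub-matrices. By Lemma 2.1, it suffices to bound $u^\top Hv$ for real vectors with $\|u\|_H=\|v\|_H=1$ whose supports are at least $\delta$ apart. The function $P(\zeta)=u^\top H(\zeta)v$ is the Fourier transform of a measure $\mu$ carried by the differences $x_j-x_i$ between the two supports. Thus $\mu$ is carried by $\{|y|\ge\delta\}$.

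The first hypothesis, applied at $-\eta$, gives $H(\eta)\preceq C_0(1+|\eta|/\lambda)^nH$. The second says that the symmetric part of $A(\mathrm i\tau)$ dominates $c_0A$, so $\|A^{1/2}H(\mathrm i\tau)A^{1/2}\|_2\le1/c_0$. Hence

$$|P(\eta+\mathrm i\tau)|=|(U(\eta)u)^*H(\mathrm i\tau)U(\eta)v|\le\frac{C_0}{c_0}(1+|\eta|/\lambda)^n .$$

Put $n'=n+d+1$ and $b=2\sqrt d\,n'/\lambda$. Let $\phi$ be the convolution of the uniform probability densities on $[-b/j,b/j]^d$, $1\le j\le n'$. It is supported in $\{|y|\le r\}$, and

$$|\hat\phi(\eta+\mathrm i\tau)|\le e^{tr}\Big(\max_{0\le j\le n'}\frac{(b|\eta|_\infty)^j}{j!}\Big)^{-1}\le2e^{tr}(1+|\eta|/\lambda)^{-n'} .$$

The last step uses $(1+a)^{n'}\le\sum_{j\le n'}2^{-j}(2n'a)^j/j!$.

Fourier inversion with $\tau=-ty/|y|$ now gives

$$|(\mu*\phi)(y)|\le C_d(C_0/c_0)\lambda^de^{tr}e^{-t|y|}.$$

Finally, $u^\top Hv=\int\mu*\phi$, and $\mu*\phi$ vanishes for $|y|<\delta-r$. ∎

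By the Schur product theorem, (4.1) passes from a matrix to its entrywise product with any $B\succeq0$.

### 4.2. Matérn Kernels

Let $f(\xi)$ be proportional to $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. In these units, $\Phi(x)$ decays like $|x|^{\nu-1/2}e^{-|x|}$.

**Theorem 4.2.** *For this kernel,*

$$\lim_{\delta\to\infty}-\frac{\log\rho_\Phi(\delta)}{\delta}=t_*:=\sin\frac{\pi}{\max\{2,\,2\nu+d\}} .$$

*In particular, for each $t<t_*$ there is $C=C(\nu,d,t)$ such that $\rho_A(\delta)\le Ce^{-t\delta}$ for all $A\in\mathcal C_\Phi$ and all $\delta>0$.*

*Proof.* We have $f(\xi-\eta)\le(1+|\eta|)^{2s}f(\xi)$, which gives the first part of (4.1). For $|\tau|=t<t_*$, the kernel $\Phi(x)\cosh(\tau\cdot x)$ has spectral density $\operatorname{Re}f(\xi+\mathrm i\tau)$. The number $w=1-t^2+|\xi|^2+2\mathrm i\tau\cdot\xi$ satisfies $|\arg w|\le\arcsin t$ and $|w|\le2(1+|\xi|^2)$. Thus

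$$\operatorname{Re}f(\xi+\mathrm i\tau)\ge2^{-s}\cos(s\arcsin t)\,f(\xi),$$

and the cosine is positive. Lemma 4.1 gives $\rho_\Phi(\delta)\le C(1+\delta)^{d-1}e^{-t\delta}$ for every $t<t_*$.

If $s\le1$, two sites give the matching bound $\rho_\Phi(\delta)\ge\Phi(\delta\mathbf e_1)$. Suppose that $s>1$, and put $b=\cos(\pi/(2s))$. On the lattice $h\mathbb Z^d$, take $B=(\cos b\,\mathbf e_1\cdot(x_i-x_j))$. Up to a constant, $\mathcal K\circ B$ is the convolution operator with the positive continuous symbol

$$g_h(\xi)=\sum_{l\in\mathbb Z^d}g(\xi+2\pi l/h),\qquad g(\xi)=f(\xi+b\mathbf e_1)+f(\xi-b\mathbf e_1).$$

Since $1+(\mathrm it_*\pm b)^2=2be^{\pm\mathrm i\pi/(2s)}$, we have $g(\mathrm it_*\mathbf e_1)=0$. As $h\to0$, the functions $g_h(\zeta\mathbf e_1)$ converge to $g(\zeta\mathbf e_1)$ locally uniformly in $|\operatorname{Im}\zeta|<1$. Fix $t\in(t_*,1)$. By Hurwitz's theorem, we can fix $h$ so that $g_h(\zeta\mathbf e_1)$ has a zero with $0<\operatorname{Im}\zeta<t$.

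For real $\zeta$, write $1/g_h(\zeta\mathbf e_1)=\sum_n\gamma_nz^n$, where $z=e^{-\mathrm ih\zeta}$. This function continues meromorphically and has a pole $z_0$ with $1<|z_0|<e^{ht}$. Multiply it by a polynomial that cancels all poles in $1\le|z|\le e^{ht}$ except for a simple pole at $z_0$. The coefficients of the product are $cz_0^{-n}+\mathcal O(e^{-htn})$ with $c\ne0$, and each is a fixed combination of consecutive $\gamma_j$. Hence $\sup_{nh\ge\delta}|\gamma_n|\ge c'e^{-t\delta}$ for large $\delta$.

Let $u$ and $v$ be the indicators of $\{0\}\times D$ and $\{nh\}\times D$, where $D$ is a cube in $h\mathbb Z^{d-1}$. The inverses of the finite sections of a bounded, positive, invertible operator converge strongly to its inverse. Let first the section and then $D$ grow. By Fejér's theorem, the $H$-correlation of $u$ and $v$ tends to $\gamma_n/\gamma_0$. Lemma 2.1 gives $\rho_\Phi(\delta)\ge c''e^{-t\delta}$ for large $\delta$, and $t>t_*$ was arbitrary. ∎

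For example, on the line, $t_*=1/\sqrt2$ for $\nu=3/2$ and $t_*=1/2$ for $\nu=5/2$. For the exponential kernel in the plane, $t_*=\sqrt3/2$.

### 4.3. The RBF Kernel

Now let $\Phi(x)=e^{-|x|^2/2}$, so that $f$ is the standard normal density. By Corollary 3.4, some restriction on the sites is necessary. We say that they have *linear density at most $\Lambda$* if, for some $h\le1$ and $m\le\Lambda h$, every open ball of diameter $h$ contains at most $m$ sites. This resembles the Rayleigh index of super-resolution [10], and it allows arbitrarily tight clusters. In this subsection, constants depend only on $d$.

**Lemma 4.3.** *Suppose that the sites have linear density at most $\Lambda$, with $m$ as above, and let $Z(u)=\int_{[-u,u]^d}|\hat v|^2$. There is $r=C_1\Lambda$ such that, for every vector $v$ and every $u\ge r$,*

$$Z(u)\le4(Cu/r)^{2md}Z(2r).$$

*Proof.* Nazarov's form of Turán's lemma [19] states that a sum $P$ of $m$ exponentials $e^{\mathrm i\lambda t}$ with real frequencies satisfies

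$$\sup_I|P|\le(C|I|/|E|)^{m-1}\sup_E|P|$$

for every subset $E$ of positive measure in an interval $I$. Take $E$ to be the part of $[-r,r]$ on which $|P|^2$ is at most twice its mean. This gives $\int_{-u}^u|P|^2\le(C_2u/r)^{2m}\int_{-r}^r|P|^2$. Applied to one coordinate at a time, it gives the same estimate for cubes, with exponent $a=2md$.

Convolve the indicator of the ball of radius $h/4$ with $a$ copies of a standard mollifier of radius $h/(8a)$. Normalise the result $\theta$ in $L^2$. It is supported in $\{|x|<h/2\}$, and $\|\partial_j^a\theta\|_2\le(Ca/h)^a$. By Markov's inequality, the probability density $\chi=(2\pi)^{-d}|\hat\theta|^2$ gives mass at most $(C_3a/(hu))^{2a}$ to $\{|\eta|_\infty>u\}$.

Each vector $v_z=(\theta(x_j-z)v_j)_j$ has at most $m$ nonzero entries, and $\int|\hat v_z|^2dz=|\hat v|^2*\chi$. Hence $Y(u)=\int_{[-u,u]^d}|\hat v|^2*\chi$ satisfies $Y(u)\le(C_2u/r)^aY(r)$. If $C_1$ is large, then $\chi$ gives mass at least $1/2$ to $[-r,r]^d$, so

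$$Z(u)\le2Y(2u)\le2(2C_2u/r)^aY(r).$$

Splitting frequency space into dyadic shells gives

$$Y(r)\le Z(2r)+\sum_{j\ge1}Z(2^{j+1}r)\Big(\frac{C_3a}{2^{j-1}hr}\Big)^{2a}\le Z(2r)+2Y(r)\sum_{j\ge1}\Big(\frac{16C_2C_3^2a^2}{2^jh^2r^2}\Big)^a .$$

Since $hr\ge C_1m$, the last sum is at most $1/4$ for large $C_1$. Thus $Y(r)\le2Z(2r)$, and the result follows. ∎

For equally spaced sites, the correlation can be evaluated almost exactly.

**Lemma 4.4.** *Take consecutive sites $jh\mathbf e_1$ on a line. Let $L$ contain those with $j\le0$, let $R$ contain those with $j\ge n$, and let $O$ contain the $n-1$ sites between. Put $q=e^{-h^2/2}$ and $\alpha=q^n/(1-q^2)$. The supremum $\rho$ of $\rho_{\mathcal K}(L,R\mid O)$ over finite $L$ and $R$ satisfies $|\rho-\alpha|\le4\alpha^2$.*

*Proof.* Since $O$ is fixed and finite, $\rho$ is the corresponding quantity for the whole lattice. There $\mathcal K$ is bounded and invertible, and Lemma 2.1 holds with the same proof.

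Conjugate $\mathcal K$ by $\operatorname{diag}((-1)^j)$. By Jacobi's triple product, its symbol becomes a multiple of $D(z)D(1/z)$, where $D(z)=\prod_{j\ge0}(1-q^{2j+1}z)$. Unit vectors of $V_L$ and $V_R$ in the $H$-norm are represented by $\overline{Da}$ and $z^nDb$, where $a$ and $b$ are unit vectors of the Hardy space. Therefore

$$\rho=\sup_{a,b}\Big|\oint_{|z|=1}z^na(z)b(z)\frac{D(z)}{D(1/z)}\frac{dz}{2\pi\mathrm iz}\Big| .$$

Move the contour to $|z|=q^2$. The only pole crossed is $z=q$. It contributes $q^na(q)b(q)$, whose largest modulus is $\alpha$. On the new contour,

$$D(1/z)=(1-q^{-3}\bar z)(1-q^{-1}\bar z)D(\bar z),$$

so the remaining integral has modulus at most $q^{2n}(1-q)^{-2}\le4\alpha^2$. ∎

**Theorem 4.5.** *Let $\Phi(x)=e^{-|x|^2/2}$, $\Lambda\ge1$, $\gamma\ge0$ and $\mathcal K_\gamma=\mathcal K+\gamma\mathbf I$. Suppose that either the sites have linear density at most $\Lambda$, or $\kappa(\mathcal K_\gamma)\le e^{\Lambda^2}$. Then every positive definite $A=\mathcal K_\gamma\circ B$ with $B\succeq0$ satisfies*

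$$\rho_A(\delta)\le C\Lambda^Ce^{-c\delta/\Lambda}.$$

*Conversely, over finite sets of collinear sites with spacing $1/\Lambda$,*

$$\sup\rho_{\mathcal K}(\delta)\ge\tfrac14\min\{\tfrac18,\ \Lambda^2e^{-\delta/(2\Lambda)}\}.$$

*Hence, for $\varepsilon<1/32$, the least overlap that guarantees $\rho_A(\delta)\le\varepsilon$ at linear density $\Lambda$ is of exact order $\Lambda\log(\Lambda/\varepsilon)$.*

*Proof.* Normalise $v$ so that $v^*\mathcal K_\gamma v=1$. We first show that

$$\int_{|\xi|\le u}|\hat v|^2\le(2+u/\Lambda)^{C\Lambda^2}\qquad(u>0). \tag{4.2}$$

Under the density assumption, this follows from Lemma 4.3, because $m\le\Lambda$ and $Z(2r)\le Ce^{2dr^2}v^*\mathcal Kv$. Under the other assumption, let $u\ge1$ and bound the indicator of the ball by $e^{1/2-|\xi|^2/(2u^2)}$. The resulting quadratic form has the matrix $Cu^d(\Phi(u(x_i-x_j)))$, whose entries lie between zero and those of $Cu^d\mathcal K$. So the integral is at most $Cu^d\kappa(\mathcal K_\gamma)$, which again gives (4.2).

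Summing (4.2) over shells of width $\Lambda$, we find a constant $b\ge2$ such that

$$\int_{|\xi|>b\Lambda}|\hat v|^2e^{-|\xi|^2/8}\,d\xi\le\tfrac1{10}. \tag{4.3}$$

Suppose that $|\eta|\le\Lambda$. Then $f(\xi-\eta)\le e^{b\Lambda|\eta|}f(\xi)$ for $|\xi|\le b\Lambda$, and $f(\xi-\eta)\le e^{-|\xi|^2/8}$ elsewhere. Hence $v^*\mathcal K_\gamma(\eta)v\le2e^{b\Lambda|\eta|}$. If $|\eta|>\Lambda$, split (3.2) at $|\xi|=b\Lambda+2|\eta|$, and use (4.2) inside and (4.3) outside. In both cases,

$$\mathcal K_\gamma(\eta)\preceq3(1+|\eta|/\Lambda)^{C\Lambda^2}\mathcal K_\gamma .$$

Next let $|\tau|=t=1/(b\Lambda)$. The kernel $\Phi(x)\cosh(\tau\cdot x)$ has spectral density $e^{t^2/2}\cos(\tau\cdot\xi)f(\xi)$, and the cosine exceeds $1/2$ for $|\xi|\le b\Lambda$. By (4.3), the second quadratic form in (4.1) is at least $\frac12-\frac3{20}e^{1/2}\ge\frac14$.

Lemma 4.1 therefore applies with $\lambda=\Lambda$ and $n\le C\Lambda^2$. Its radius $r$ is at most $C\Lambda\log(2\Lambda)$, so $e^{tr}\le(2\Lambda)^C$. The upper bound follows.

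For the lower bound, apply Lemma 4.4 with $h=1/\Lambda$ and the least $n$ for which $nh\ge\delta$ and $\alpha\le1/8$. Then $\rho\ge\alpha/2$. Minimality of $n$ and $1-q^2\le h^2$ give $\alpha\ge q\min\{1/8,\Lambda^2e^{-\delta/(2\Lambda)}\}$. Finally, $q>1/2$. ∎

**Remark 4.6.** For $A=\mathcal K_\gamma$ at arbitrary sites, fixed accuracy needs an overlap of only $\mathcal O(\sqrt{\log\kappa}\,\log\log\kappa)$ as $\kappa\to\infty$. This order is attained, because the equally spaced sites above have $\log\kappa=\mathcal O(\Lambda^2)$ by Poisson summation.

## 5. Computational Cost

An IBMI iteration with dense updates costs $\mathcal O(p^3)$ operations [20]. The bounds on $\rho_A(\delta)$ allow local inverses to be assembled much more cheaply. We use the factorisation of Vecchia [26] and the trace–determinant argument of [17, 21].

**Theorem 5.1.** *Let $\Phi$ be a Matérn or RBF kernel and let $A\in\mathcal C_\Phi$. Suppose that each open ball of diameter one contains at most $m$ sites. For $0<\varepsilon<1$ and any ordering of the sites, one can compute a sparse lower triangular matrix $G$ such that*

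$$(1-\varepsilon)H\preceq G^\top G\preceq(1+\varepsilon)H,\qquad\Big|\log\det A+2\sum_i\log g_{ii}\Big|\le\varepsilon,$$

*using $\mathcal O(p\log^{3d}(2p/\varepsilon))$ exact arithmetic operations and entries of $A$. The implied constant depends only on $\Phi$, $d$ and, polynomially, on $m$.*

*Proof.* By Theorem 4.2 or 4.5, some $\delta=\mathcal O(\log(2p/\varepsilon))$ has $\rho_A(\delta)^2\le\varepsilon^2/(8p)$. Let $O_i$ contain the indices $j<i$ with $|x_j-x_i|<\delta$, and let $R_i$ contain the other indices $j<i$. Take row $i$ of $G$ to be the last row of $A_{O_i\cup\{i\}}^{-1}$, divided by the square root of its last entry. Each $O_i$ has $\mathcal O(m(1+\delta)^d)$ elements, and these sets can be found by sorting the sites into a grid. This gives the stated cost.

The matrix $GAG^\top$ has unit diagonal, and $g_{ii}^{-2}$ is the conditional variance of variable $i$ given $O_i$. Conditioning also on $R_i$ multiplies this variance by $1-\rho_i^2$, where $\rho_i=\rho_A(\{i\},R_i\mid O_i)$. Thus $\det(GAG^\top)=\prod_i(1-\rho_i^2)$, and the eigenvalues $\lambda_j$ of $GAG^\top$ satisfy

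$$\sum_j(\lambda_j-1-\log\lambda_j)=-\log\det(GAG^\top)\le2p\,\rho_A(\delta)^2\le\varepsilon^2/4 .$$

Each term on the left is nonnegative, and exceeds $\varepsilon^2/4$ if $|\lambda_j-1|>\varepsilon$. Both assertions follow. ∎

## 6. Discussion

On the class $\mathcal C_\Phi$, the success of overlap is decided by the modulus of continuity of $\log f$. For Matérn kernels, no choice of sites can spoil exponential convergence in the overlap. For the RBF kernel, a density bound is enough, even if clustering makes the condition number arbitrarily large.

Lemma 4.4 applies to a test problem in [20]. The one-dimensional RBF matrix with $p=2^{12}$ and length scale $0.9$ has $h\approx0.484$ and $\kappa\approx7\times10^8$. Two contiguous blocks sharing 50 sites have $\rho<0.013$, so two iterations from zero give a relative error below $5\times10^{-12}$ in exact arithmetic. The run reported in [20] used four blocks and a different stopping test, and did not terminate within 500 iterations. The comparison suggests that rounding errors were responsible, but we have not analysed them.

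Two questions remain open for plain kernel matrices, to which all our upper bounds apply. Our proof of necessity in Theorem 3.2 uses the factor $B$, except in the setting of Corollary 3.4. The lower bound in Theorem 4.2 also uses a cosine factor when $2\nu+d>2$, so the exact exponent for plain Matérn matrices may be larger than $t_*$.
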